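# Building all trees from incomplete alignments: how much overlap is needed

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large phylogenetic data sets are often mostly empty. We determine, up to logarithmic factors, how many sites each pair of taxa must share for every tree to be recoverable, wherever the gaps are placed. Sites evolve i.i.d. under the general Markov model on a fixed number of states. The edge matrices are unknown, their determinants lie in a fixed interval $[\Delta,\Delta']\subset(0,1)$, state probabilities are bounded below, and the positions of the gaps do not depend on the states.

We give a polynomial time method that recovers every binary tree on $n$ leaves with high probability if each pair of taxa shares $C\log^2 n$ sites and $\Delta>1/\sqrt2$. For $\Delta<1/\sqrt2$ it needs $Cn^{\alpha}\log^2 n$ shared sites, where $\alpha=4\log_2(1/\Delta)-2$. No site has to be known for more than two taxa. We also prove lower bounds that hold for each pattern of gaps separately. If $\Delta<1/\sqrt2$, the mean overlap must be $\Omega(n^\alpha)$. If $\Delta\le\Delta'^2$, almost all pairs must share $\Omega(\log n)$ sites.

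## 1 Introduction

The alignments from which large evolutionary trees are built are assembled from many genes, each sequenced for only some of the taxa. Steel and Sanderson [13] cite data sets in which 55% to 96% of the entries are missing. Wiens [15] argued from simulations that accuracy depends on the amount of data present, and much less on the proportion absent. The theory of sequence length requirements, however, has been developed for complete alignments. Its main results are these.

1. Erdős, Steel, Székely and Warnow [3, 4] showed that $\Omega(\log n)$ sites are necessary. They also showed that $O(\Delta^{-4\,depth(T)}\log n)$ sites suffice under the general Markov model, where $\Delta$ is a lower bound on the determinants of the edge matrices [4, Theorem 14]. A balanced tree has depth about $\log_2 n$, so this bound is polynomial for every $\Delta$. So is the bound of Mossel and Roch [8].

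2. For the Neyman 2-state model, Mossel [7] proved a polynomial lower bound when $\Delta<1/\sqrt2$, and a logarithmic upper bound for balanced trees when $\Delta>1/\sqrt2$. Daskalakis, Mossel and Roch [1] extended the upper bound to all trees with edge lengths on a grid. Mihaescu, Hill and Rao [6] gave a faster algorithm.

3. For reversible models with one rate matrix and short edges, Roch [11] obtained a logarithmic bound from pairwise distances alone, again on a grid. Mossel, Roch and Sly [10] obtained $O(\log^2 n)$ for balanced trees without a grid.

The logarithmic bounds rest on estimating ancestral states, explicitly or implicitly, from many leaves at the same site. In an incomplete alignment there may be no site at which this can be done. The authors of [4, Section 8.1] list the handling of missing data among the requirements for a useful method, but do not analyze it.

In this paper we show that, in the worst case over the models of [4], it is enough to control the *overlap*, the number of sites shared by a pair of taxa. We assume that all sites follow the same model and that the gaps are placed without regard to the states. Otherwise the gaps are arbitrary. With $\alpha=4\log_2(1/\Delta)-2$, the orders of magnitude are as follows.

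| | bound of [4]: balanced tree, no gaps | least overlap that suffices, for any pattern (Theorem 2) | overlap that is necessary, for every pattern (Theorems 4, 5) |
|---|---|---|---|
| $\Delta>1/\sqrt2$ | $n^{\alpha+2}\log n$ | $\log^2 n$ | $\log n$ |
| $\Delta=1/\sqrt2$ | $n^{2}\log n$ | $\log^4 n$ | $\log n$ |
| $\Delta<1/\sqrt2$ | $n^{\alpha+2}\log n$ | $n^{\alpha}\log^2 n$ | $n^{\alpha}$ |

The lower bound $n^\alpha$ concerns the mean overlap. The lower bound $\log n$ concerns almost all pairs, and assumes that edge lengths may vary by a factor of two. If the state probabilities are uniform and the edge lengths lie on a grid, one factor $\log n$ can be removed from the upper bounds (Theorem 3), and the first row becomes tight.

Thus the threshold $1/\sqrt2$ and the exponent $\alpha$ are exact for the general Markov model with bounded determinants. They are the same for a complete alignment as for one in which each site shows only two taxa. For the special models of items 2 and 3, with complete data and short edges, our bounds do not improve on the logarithmic ones.

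The method averages the *determinants* of pairwise count matrices. It uses several earlier ideas. Log-determinant distances are taken from Steel [12]. Sumner *et al.* [14] explain their multiplicativity through one-dimensional representations. Averaging exponentiated distances is due to Roch [11], and recalibrating a linear estimator with fresh sites at each level is from [10]. Growing a forest by joining the interiors of its trees is from [6]. The main new ingredient is a variance bound for averages of determinants that holds for every pattern of gaps and requires no estimate of any edge matrix.

Section 2 contains definitions, and Section 3 proves the variance bound. Section 4 shows how to join subtrees. Section 5 describes the method, and Section 6 analyzes it. Section 7 proves the lower bounds, Section 8 gives some consequences, and Section 9 lists what remains open.

## 2 Definitions

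**Notation.** We write $[n]=\{1,\dots,n\}$ and $(m)_r=m(m-1)\cdots(m-r+1)$. Logarithms are natural unless a base is shown. The parameters $r\ge2$, $0<\kappa\le 1/r$ and $0<\Delta\le\Delta'<1$ are fixed, and all constants may depend on them.

**(I) Trees.** The tree $T$ is unrooted and binary, with leaf set $[n]$, where $n\ge4$. Deleting an edge leaves two *edi-subtrees*, rooted at its endpoints. An edi-subtree that is not a single leaf has two *children*, which are again edi-subtrees.

A leaf has *order* 0. If the children of $t$ have different orders, the order of $t$ is the larger one. If both have order $i$, then $t$ has order $i+1$. This is the Horton–Strahler order, and it is at most $\log_2 n$.

The *span* of $C\subseteq[n]$ is the smallest subtree of $T$ containing $C$. Suppressing its vertices of degree two gives $T^*_{|C}$. We regard each edge of $T^*_{|C}$ as a path in $T$.

**(II) The model.** The tree is rooted at a vertex or at a point subdividing an edge. A random state in $[r]$ at the root evolves along each edge $e$ of the rooted tree according to a stochastic matrix $M(e)$. Let $\pi_v$ be the distribution of the state at $v$. As in [4, Section 7], we assume that
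$$\Delta\le\det M(e)\le\Delta',\qquad \pi_v(a)\ge\kappa \tag{1}$$
for all edges $e$, all vertices $v$ including the root, and all states $a$. The $k$ sites are independent copies of this process.

**(III) Missing data.** A *pattern* is a list of sets $O_1,\dots,O_k\subseteq[n]$, fixed before the states are generated. At site $s$ we see the states of the taxa in $O_s$ only. The *overlap* $\lambda_{xy}$ is the number of sites that show both $x$ and $y$. We allow $x=y$, and put $\lambda=\min_{x,y}\lambda_{xy}$.

**(IV) Distances.** Let $F_{uv}$ be the $r\times r$ matrix of joint state probabilities at $u$ and $v$. Put $\Pi_u=\mathrm{diag}(\pi_u)$ and $P_{uv}=\Pi_u^{-1}F_{uv}$, and define
$$\rho_{uv}=\det F_{uv},\qquad D(u,v)=-\log\frac{\rho_{uv}}{\sqrt{\det\Pi_u\det\Pi_v}}.$$

**Lemma 1** *Put $f=-\frac12\log\Delta'$ and $g=-\log(\kappa^r\Delta^2)$. The distance $D$ is additive along paths, and every edge of $T$ has length in $[f,g]$. If the $uv$ path has $j$ edges, then $e^{-D(u,v)}\ge\rho_{uv}\ge\kappa^r\Delta^{j+1}$.*

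**Proof.** If $z$ lies on the $uv$ path, then $F_{uv}=F_{uz}\Pi_z^{-1}F_{zv}$, which gives additivity. Taking $z$ nearest to the root gives $\rho_{uv}=\det\Pi_z\prod\det M(e)$, with at most $j+1$ factors. This proves the last claim and the upper bound $g$.

For an edge $e=(u,v)$ of the rooted tree, expand $\prod_a(\pi_uM(e))_a$ and keep the terms of the permanent. As in [4, Lemma 4], this gives $\det\Pi_v\ge\det\Pi_u\det M(e)$. Hence $D(u,v)=-\log\det M(e)+\frac12\log(\det\Pi_v/\det\Pi_u)\ge f$. □

**(V) The variance factor.** Our upper bounds are expressed through
$$V=\sum_{0\le i\le\log_2 n}(2\Delta^2)^{-i}.$$
The quantity $V^2$ has order $1$, $\log^2 n$ or $n^\alpha$, according as $\Delta$ is above, at or below $1/\sqrt2$.

## 3 A framework for averaging over an incomplete alignment

### 3.1 Determinants and probes

Let $S$ be a set of $r$ sites. For a vertex $u$, let $X_u(S)$ be the $r\times r$ matrix whose rows are the indicator vectors of the states of $u$ at these sites. Put $\nu_u(S)=\det X_u(S)\in\{0,1,-1\}$.

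Given the sequence at $u$, the rows of $X_v(S)$ are independent, and their means are the rows of $X_u(S)P_{uv}$. By multilinearity,
$$\mathbb E[\nu_v(S)\mid\text{sequence at }u]=\nu_u(S)\det P_{uv}. \tag{2}$$
Since $\mathbb E[\nu_u(S)^2]=r!\det\Pi_u$, it follows that
$$\mathbb E[\nu_u(S)\nu_v(S)]=r!\,\rho_{uv}. \tag{3}$$
So $\nu$ is a known eigenfunction of every edge, whatever its matrix.

**Lemma 2** *For any leaves $x_1,\dots,x_4$ and any $r$-sets of sites $S_1,\dots,S_4$, not necessarily distinct or disjoint,*
$$\Big|\mathbb E\prod_{i=1}^4\nu_{x_i}(S_i)\Big|\le\kappa^{-2r}\big(\rho_{x_1x_2}\rho_{x_3x_4}+\rho_{x_1x_3}\rho_{x_2x_4}+\rho_{x_1x_4}\rho_{x_2x_3}\big).$$

**Proof.** A pairing of the four leaves with least total path length has edge-disjoint paths. Say these are $x_1x_2$ and $x_3x_4$, and let $z,z'$ be their closest vertices, possibly equal. Given the sequences at $z$ and $z'$, the four leaf sequences are independent. By (2) and $|\nu|\le1$, the left side is at most
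$$\det P_{zx_1}\det P_{zx_2}\det P_{z'x_3}\det P_{z'x_4}=\frac{\rho_{x_1x_2}\,\rho_{x_3x_4}}{\det\Pi_z\det\Pi_{z'}}.\qquad\square$$

For a fixed $S$, the random variables $\mathbf e_u=\nu_u(S)/\sqrt{r!\det\Pi_u}$ are unit vectors in $L^2$, and $\langle \mathbf e_u,\mathbf e_v\rangle=e^{-D(u,v)}$.

**Definition 1:** A *probe* is a vector $Y=\sum_{x\in[n]}w_x\sqrt{\det\Pi_x}\,\mathbf e_x$ with nonnegative weights $w_x$, not all zero. Its *support* is $\{x:w_x>0\}$. An algorithm stores only the weights.

If $Y$ and $Z$ have weights $w$ and $w'$, then $\langle Y,Z\rangle=\sum_{x,y}w_xw'_y\rho_{xy}$. Define the nonnegative quantities
$$b(Y,u)=-\log\frac{\langle Y,\mathbf e_u\rangle}{\|Y\|},\qquad d^*(Y,Z)=-\log\frac{\langle Y,Z\rangle}{\|Y\|\|Z\|}.$$
Additivity of $D$ gives two identities. If $u$ lies on every path from the support of $Y$ to $v$, then
$$b(Y,v)=b(Y,u)+D(u,v). \tag{4}$$
If $u$ lies on every path between the supports of $Y$ and $Z$, then
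$$d^*(Y,Z)=b(Y,u)+b(Z,u). \tag{5}$$

### 3.2 The variance bound

Consider a pool of sites in which $x$ and $y$ have overlap $m_{xy}$. Form a *batch* by selecting each site of the pool independently with probability $\eta$. Let $N_{xy}$ be the $r\times r$ matrix counting the pairs of states of $x$ and $y$ over the selected sites that show both. Put
$$\tilde\rho_{xy}=\frac{\det N_{xy}}{\eta^r(m_{xy})_r}.$$

**Theorem 1** *Suppose that $m_{xy}\ge m\ge2r$ for all $x,y$, and that $\eta m\ge1$. For any two probes $Y,Z$ with weights $w,w'$, the sum $\sum_{x,y}w_xw'_y\tilde\rho_{xy}$ has mean $\langle Y,Z\rangle$ and variance at most*
$$\frac{3\cdot4^r\kappa^{-2r}}{\eta m}\,\|Y\|^2\|Z\|^2 .$$

**Proof.** By the Cauchy–Binet formula,
$$\det N_{xy}=\sum_S\mathbf 1[S\text{ is selected}]\,\nu_x(S)\nu_y(S),$$
where $S$ ranges over the $r$-sets of pool sites that show both $x$ and $y$. Hence $\mathbb E\tilde\rho_{xy}=\rho_{xy}$ by (3).

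Expand $\mathrm{Cov}(\det N_{xy},\det N_{x'y'})$ over pairs $(S,S')$. Disjoint sets contribute zero. All terms have nonnegative means, so by Lemma 2 a pair with $|S\cap S'|=i\ge1$ contributes at most $\eta^{2r-i}B$, where
$$B=\kappa^{-2r}(\rho_{xy}\rho_{x'y'}+\rho_{xx'}\rho_{yy'}+\rho_{xy'}\rho_{x'y}).$$
There are at most $\binom{m_{xy}}r\binom ri m_{x'y'}^{\,r-i}$ such pairs, and $(m_{x'y'})_r\ge(m_{x'y'}/2)^r$. Therefore
$$\mathrm{Cov}(\tilde\rho_{xy},\tilde\rho_{x'y'})\le2^rB\sum_{i=1}^r\binom ri(\eta m)^{-i}\le\frac{4^rB}{\eta m}.$$
Multiply by the nonnegative number $w_xw'_yw_{x'}w'_{y'}$ and sum. The three products in $B$ sum to $2\langle Y,Z\rangle^2+\|Y\|^2\|Z\|^2\le3\|Y\|^2\|Z\|^2$. □

### 3.3 Estimating distances between probes

We draw $J$ batches in succession, with $\eta=1/(4J)$. The pool initially contains all sites, and each batch is removed from it after use. If an overlap in the pool falls below $\lambda/2$, we stop and return *Fail*. Each site survives all $J$ draws with probability at least $3/4$. By Hoeffding's inequality, the probability of stopping is therefore at most $n^2e^{-\lambda/8}$.

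Define $\varepsilon$, $\delta$ and $L$ by
$$\varepsilon=\frac{\min(f,1)}{100},\qquad \delta^2=\frac{96\cdot4^r\kappa^{-2r}J}{\lambda},\qquad 8\delta=\varepsilon e^{-2L-4}. \tag{6}$$
We also return *Fail* if $\lambda=0$ or $L<0$. Otherwise $\delta<1/2$, and Theorem 1 applies to every batch with $m=\lambda/2$.

Put $J_0=2\lceil16\log n\rceil+1$. Given a list of probes, take $J_0$ new batches. Let $[Y,Z]$ be the median of the resulting $J_0$ estimates of $\langle Y,Z\rangle$. We call the estimates *accurate* if
$$\big|[Y,Z]-\langle Y,Z\rangle\big|\le\delta\|Y\|\|Z\|$$
for all $Y,Z$ in the list, including $Y=Z$. Set
$$d(Y,Z)=-\log\frac{[Y,Z]}{\sqrt{[Y,Y][Z,Z]}},$$
with $d=\infty$ if $[Y,Z]\le0$. If some $[Y,Y]\le0$, which accurate estimates exclude, we return *Fail*.

**Lemma 3** *Suppose that a list of $\ell$ probes is determined by earlier batches. The probability that we obtain estimates which are not accurate is at most $\ell^2n^{-4}$. Accurate estimates satisfy*
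$$|d(Y,Z)-d^*(Y,Z)|\le\varepsilon\quad\text{whenever}\quad\min\{d(Y,Z),d^*(Y,Z)\}\le2L+4. \tag{7}$$

**Proof.** Given all earlier batches and their contents, the sites left in the pool are still independent samples from the model. By Theorem 1 and Chebyshev's inequality, each batch errs on a given pair by more than $\delta\|Y\|\|Z\|$ with conditional probability at most $1/4$. The median therefore errs with probability at most $e^{-J_0/8}\le n^{-4}$.

Accuracy gives $|e^{-d}-e^{-d^*}|\le2\delta/(1-\delta)\le4\delta=\frac\varepsilon2e^{-2L-4}$, and (7) follows. □

## 4 Joining subtrees

This section is deterministic. We assume that (7) holds for all probes mentioned.

### 4.1 Witnessed forests

Two subtrees that look like siblings need not be siblings, since a part of $T$ that is not yet visible may be attached between them. We therefore build contracted subtrees $T^*_{|C}$, and keep enough information to subdivide their edges later.

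**Definition 2:** A *witnessed forest* consists of a partition of $[n]$ into *blocks* with vertex-disjoint spans, together with the tree $T^*_{|C}$ for each block $C$. Each edge $pq$ of $T^*_{|C}$ carries two probes $Y_p,Y_q$ supported in $C$, called its *witnesses*, and two numbers $h_p,h_q$. We require the following, and the same with $p$ and $q$ exchanged.

- (W1) Every path from the support of $Y_p$ to $q$ passes through $p$.
- (W2) $b(Y_p,q)\le L+2\varepsilon$ and $|h_p-b(Y_p,q)|\le2\varepsilon$.

By (4), both $b(Y_p,\cdot)$ and $b(Y_q,\cdot)$ are at most $L+2\varepsilon$ along the whole path $pq$. The partition into singletons is a witnessed forest.

### 4.2 Locating a probe

Let $Z$ be a probe supported in a block $C'\ne C$. Its *gate* in $C$ is the vertex $u$ of the span of $C$ nearest to the span of $C'$. If $|C|\ge2$, then $u$ has degree two in the span of $C$. It therefore lies in the interior of exactly one edge of $T^*_{|C}$.

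> **LOCATE$(Z,C)$**
>
> If $C=\{x\}$, let $Y$ be a probe with support $\{x\}$. Return *Far* if $d(Z,Y)>L+1$, and otherwise return $\hat b(Z,u)=d(Z,Y)$.
>
> If $|C|\ge2$, find the edge $pq$ of $T^*_{|C}$ minimizing
> $$s(pq)=\max\{d(Z,Y_p)-h_p,\ d(Z,Y_q)-h_q\}.$$
> Return *Far* if the minimum exceeds $L+1$. Otherwise return $pq$, the number
> $$\hat b(Z,u)=\tfrac12\big(d(Z,Y_p)+d(Z,Y_q)-d(Y_p,Y_q)\big),$$
> and the numbers $\hat b(Y_p,u)$ and $\hat b(Y_q,u)$ obtained by permuting the three probes in this formula.

**Lemma 4** *If $b(Z,u)\le L+\frac12$, then LOCATE does not return Far. Whenever it does not return Far, the returned edge (if any) contains $u$, and each returned $\hat b$ is within $2\varepsilon$ of the corresponding $b$.*

**Proof.** The singleton case is (7). Otherwise put $\beta=b(Z,u)$. By (5), $d^*(Z,Y)=\beta+b(Y,u)$ for every witness $Y$ of $C$.

Let $pq$ be the edge containing $u$. If $\beta\le L+2$, then (7) applies to both distances in $s(pq)$. By (4) and (W2),
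$$s(pq)\le\beta-\min\{D(u,p),D(u,q)\}+3\varepsilon\le\beta-f+3\varepsilon. \tag{8}$$
This proves the first claim.

Let $p'q'$ be another edge, named so that $q'$ is its end nearer to $u$, and suppose that $s(p'q')\le L+1$. Then $d(Z,Y_{p'})\le2L+2$, so (7) applies to this distance. By (W1) and (4), $b(Y_{p'},u)\ge b(Y_{p'},q')$, and hence $s(p'q')\ge\beta-3\varepsilon$. It follows that $\beta\le L+2$, and (8) gives $s(pq)<s(p'q')$.

So the minimizer is $pq$ whenever the minimum is at most $L+1$. In that case (7) applies to all three distances among $Z,Y_p,Y_q$. By (5), each of the three formulas has error at most $3\varepsilon/2$. □

### 4.3 Linking two blocks

Let $Z,Z'$ be probes supported in distinct blocks $C,C'$. Let $u$ be the gate of $Z'$ in $C$, and let $u'$ be the gate of $Z$ in $C'$.

**Lemma 5** *Suppose that $b(Z,u')$ and $b(Z',u)$ are at most $L+2\varepsilon$. Then we can compute a witnessed forest in which all blocks whose spans meet the $uu'$ path are merged, and the other blocks are unchanged.*

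**Proof.** Call the path $P$. By (4), both $b(Z,\cdot)$ and $b(Z',\cdot)$ are at most $L+2\varepsilon$ on $P$. In particular, LOCATE finds $u$ and $u'$. No singleton block other than $C$ or $C'$ can meet $P$. For every other block $C''$ with at least two leaves, run LOCATE$(Z,C'')$ and LOCATE$(Z',C'')$.

If the span of $C''$ misses $P$, the two gates coincide. If it meets $P$, it shares an edge with $P$, because $T$ has maximum degree three. The gates are then the distinct vertices at which $P$ enters and leaves the span, and neither call returns *Far*. Thus $C''$ meets $P$ exactly when neither call returns *Far* and the gates differ.

We can test this by Lemma 4. Two gates differ exactly when the returned edges differ or the returned values $\hat b(Y_p,\cdot)$ differ by more than $f/2$. These values also order two gates on the same edge. The values $\hat b(Z,\cdot)$ at the entry gates order the blocks along $P$.

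We now know the contracted tree of the merged block. It arises by subdividing old edges at the gates and adding the segments of $P$ between consecutive spans. Its span is the union of $P$ and the merged spans, so it is disjoint from the remaining spans.

The pieces of an old edge keep its witnesses. Each new segment receives the witnesses $Z$ and $Z'$. Every new number required by (W2) is one of the values $\hat b$ just returned. Hence (W1) and (W2) hold. □

Each stored number is computed directly from at most three values of $d$, so errors do not accumulate.

We call the pair $Z,Z'$ *admissible* if LOCATE returns $\hat b(Z,u')\le L$ and $\hat b(Z',u)\le L$. By Lemma 4, an admissible pair satisfies the hypothesis of Lemma 5. Conversely,
$$\max\{b(Z,u'),\,b(Z',u)\}\le L-2\varepsilon\ \Longrightarrow\ Z,Z'\text{ is admissible}. \tag{9}$$

## 5 The Determinant Averaging Method (DAM)

The method is given the incomplete alignment and the numbers $r,\kappa,\Delta'$. It does not need $\Delta$. Put $N=10\lfloor\log_2n\rfloor$ and $J=NJ_0$, and define $L$ by (6). Subtrees occurring in different rounds are identified by their leaf sets.

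**The DAM algorithm**

♢ Start with singleton blocks.

♢ In each round $\tau=0,\dots,N-1$, do the following.

1. **Average.** For each leaf $x$, let $Y_\tau(x)$ have weight 1 at $x$ and 0 elsewhere. For every other edi-subtree $t$ of a current tree $T^*_{|C}$, with children $t'$ and $t''$, put
$$Y_\tau(t)=\bar Y_{\tau-1}(t')+\bar Y_{\tau-1}(t'').$$
If a child had no probe in round $\tau-1$, use $\bar Y_{\tau-1}(x)$ for its least leaf $x$ instead.

2. **Estimate.** Use $J_0$ new batches to compute $[\cdot,\cdot]$ and $d$ for these probes and all current witnesses. Put $\bar Y_\tau(t)=Y_\tau(t)/\sqrt{[Y_\tau(t),Y_\tau(t)]}$.

3. **Link.** While two probes from Step 1 lie in different blocks and are admissible, merge blocks by Lemma 5.

♢ If one block remains, return its tree. Otherwise return *Fail*.

## 6 How DAM performs

### 6.1 The overlap needed by DAM

**Theorem 2** *There is a constant $C$ such that the following hold for every binary tree $T$, every model satisfying (1), and every pattern.*

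(i) *With probability $1-O(1/n)$, DAM returns either $T$ or Fail.*

(ii) *If $\lambda\ge CV^2\log^2n$, then DAM returns $T$ with probability $1-O(1/n)$.*

(iii) *DAM uses $O(n^2k+n^3\log^2n)$ operations on real numbers.*

**Proof.** Each round uses $O(n)$ probes, all fixed before its batches are drawn. By Lemma 3, all estimates obtained are accurate with probability $1-O(1/n)$. Assume this from now on. By Lemma 5 the method always holds a witnessed forest, which proves (i).

For (ii), note that $J=O(\log^2n)$. By taking $C$ large we can make $\delta V$ smaller than any prescribed constant. By (6), $L-\frac12\log V$ is then larger than any prescribed constant. The probability that the pool becomes too small is $O(1/n)$, and we assume that this does not happen.

We prove the following claim by induction on $i$. The start of round $N$ means the end of the run.

> $(\ast)$ Every edi-subtree of $T$ of order at most $i$ lies in one block from the start of round $10i$ on.

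The case $i=\lfloor\log_2n\rfloor$ gives (ii), since the complement of each leaf is an edi-subtree. The case $i=0$ is trivial. Assume $(\ast)$ up to $i$, and put $\tau=10i+9$.

*Step A: one averaging step.* For an edi-subtree $t$ of $T$ with root $v$, let $a_\sigma(t)=e^{-b(Y_\sigma(t),v)}$ if $t$ has a probe in round $\sigma$. Otherwise let $a_\sigma(t)=0$. For a leaf, $a_\sigma=1$ in every round.

Suppose that $t$ has a probe in round $\sigma$, and that its children $t',t''$ have roots $v',v''$. Write $Y_\sigma(t)=c'U'+c''U''$, where $U',U''$ are probes of unit norm supported in the two children. Accuracy gives
$$(1+\delta)^{-1}\le c'^2,\,c''^2\le(1-\delta)^{-1}.$$
Put $y'=\langle U',\mathbf e_v\rangle$ and $y''=\langle U'',\mathbf e_v\rangle$. By (4), $y'\ge e^{-D(v,v')}a_{\sigma-1}(t')$, and likewise for $y''$. By (5), $\langle U',U''\rangle=y'y''$. Therefore
$$\|Y_\sigma(t)\|^2\le c'^2+c''^2+(c'y'+c''y'')^2 .$$
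With $\omega=(1+\delta)/(1-\delta)$, this gives $a_\sigma(t)^{-2}\le1+2\omega/(y'+y'')^2$. Equivalently,
$$a_\sigma(t)\ge\Phi\Big(\frac{y'+y''}2\Big),\qquad\text{where }\Phi(y)=\frac{y}{\sqrt{y^2+\omega/2}}. \tag{10}$$

Let $t_0,t_1,\dots,t_\ell$ be the random walk that starts at an edi-subtree $t_0$ of $T$ and moves to a uniformly chosen child until it reaches a leaf. Let $z_j$ be the root of $t_j$. Let $G$ be the event that $t_j$ has a probe in round $\tau-j$ for every $j\le\ell$.

The function $\Phi$ is increasing and concave on $[0,\infty)$, and $\Phi(0)=0$. Iterating (10) and applying Jensen's inequality at each step yields
$$a_\tau(t_0)\ge\mathbb E\bigg[\mathbf 1_G\Big(\sum_{j=0}^{\ell}(\omega/2)^je^{2D(z_0,z_j)}\Big)^{-1/2}\bigg], \tag{11}$$
where the expectation is over the walk alone.

*Step B: good probes exist.* Let $t$ be an edi-subtree of $T$ of order at most $i$ that is not a leaf. Start the walk at a child $t_0$ of $t$, and write $t_{-1}=t$.

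At every branching, at least one child has smaller order than its parent. Mark one such child. The steps of the walk are then fair coin tosses between marked and unmarked, and we continue the tosses after the walk ends. Consider the event that, for every $m\ge1$, at least $m$ of the first $8m$ tosses are marked. By Hoeffding's inequality it fails with probability at most $\sum_{m\ge1}e^{-9m/4}<1/4$.

This event implies $G$. Indeed, let $j\le\ell$ and $m=\lfloor j/10\rfloor$. If $m\ge1$, then $j-1\ge8m$, so $t_{j-1}$ has order at most $i-m$. This also holds when $m=0$. Since $\tau-j\ge10(i-m)$, claim $(\ast)$ shows that $t_{j-1}$ lies in one block at the start of round $\tau-j$. Its child $t_j$ is then an edi-subtree of that block's tree, and receives a probe.

A leaf at depth $\ell$ is reached with probability $2^{-\ell}$. Hence $\ell>\log_2n+2$ has probability at most $1/4$. So, with probability at least $1/2$, the event $G$ holds and, by Lemma 1, the sum in (11) is at most
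$$\kappa^{-2r}\Delta^{-2}\sum_{0\le j\le\log_2n+2}\Big(\frac{\omega}{2\Delta^2}\Big)^j.$$
This is $O(V)$, with a constant independent of $C$ once $C$ is large. If $2\Delta^2>1$, we may assume $\omega\le(1+2\Delta^2)/2$, and the series converges. If $2\Delta^2\le1$, then $V\ge\log_2n$, so $\delta\le1/\log_2n$ and $\omega^j=O(1)$.

Now use (11), and then (4) to pass from the root of $t_0$ to that of $t$. We obtain a constant $C_1$ with the following property. For every edi-subtree $t$ of $T$ of order at most $i$, some probe $Z_t$ of round $\tau$ is supported in $t$ and satisfies
$$b(Z_t,\mathrm{root}(t))\le\tfrac12\log V+C_1. \tag{12}$$
For leaves this is trivial.

*Step C: linking.* Let $W$ be an edi-subtree of $T$ of order $i+1$. The roots of its subtrees of order $i+1$ form a path. The leaves of $W$ are partitioned by the edi-subtrees hanging from this path. Each of these has order at most $i$, and so lies in one block. List them along the path. Consecutive members $t,t'$ have roots at most three edges apart.

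Suppose that $t$ and $t'$ lie in different blocks at the end of round $\tau$. The spans of these blocks contain the respective roots, so both gates lie on the path between the roots. By (4) and (12), the two quantities in (9) for the pair $Z_t,Z_{t'}$ are at most $\frac12\log V+C_1+3g$. For large $C$ this is at most $L-2\varepsilon$. The pair is then admissible, which contradicts the termination of Step 3. Hence $W$ lies in one block. This proves $(\ast)$ and (ii).

For (iii), every site enters at most one batch, so counting costs $O(n^2k)$ in total. The estimates from one batch require two products of matrices of size $O(n)$, and there are $O(\log^2n)$ batches. Locating all probes in all blocks costs $O(n^2)$. This is done once per round and once per merger. □

### 6.2 Edge lengths on a grid

New batches are needed in each round because the probes depend on the data. On a grid this dependence can be removed by rounding, as in [1, 11].

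**Theorem 3** *In addition to (1), suppose that every $\pi_v$ is uniform, and that every $-\log\det M(e)$ is an integer multiple of a known constant $f_0>0$. There are a constant $C$, depending also on $f_0$, and a polynomial time method that returns $T$ with probability $1-O(1/n)$, for every pattern with $\lambda\ge CV^2\log n$.*

**Proof.** All edge lengths are now positive multiples of $f_0$. Use $f_0$ in place of $f$, and take $J=J_0$ in (6).

Define the *exact run* to be DAM with the following changes. Probes are normalized by their true norms, and the numbers $h_p$ are exact. A pair is admissible when $b(Z,u')\le L$ and $b(Z',u)\le L$. Pairs are examined in a fixed order, and mergers are carried out correctly. This run is deterministic and creates $O(n\log n)$ probes. Steps A–C, with $\omega=1$, show that it ends with $T$ when $C$ is large.

Draw $J_0$ batches once. By Lemma 3, with probability $1-O(1/n)$ they give accurate estimates for all probes of the exact run. On this event we can reproduce that run from the data.

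Suppose inductively that we know the exact edge lengths of all current trees. Since $\det\Pi_x=r^{-r}$, we can compute the norm of every probe. To examine a pair $Z,Z'$, run LOCATE in both directions. If either call returns *Far*, the pair is not admissible, by Lemma 4.

Otherwise, the position $D(p,u)=b(Y_p,u)-b(Y_p,p)$ of a gate on its edge is known within $2\varepsilon$. Rounding to the grid gives it exactly. We can then compute $b(Z,u)$ and $b(Z',u')$. Next, $D(u,u')=b(Z,u')-b(Z,u)$ is known within $2\varepsilon$, and so exactly. This determines $b(Z,u')$ and $b(Z',u)$, and decides admissibility.

When blocks are merged, the same rounding gives the position of every gate, both on its edge and along the $uu'$ path. Hence all new edge lengths are known exactly. □

## 7 Lower bounds for every pattern

Call a pattern *sufficient* if some method, given this pattern, returns the true tree with probability at least $2/3$ for every binary tree and every model satisfying (1).

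We use the Neyman model. Its states are $\pm1$, the root is uniform, and an edge with parameter $\theta$ changes the state with probability $(1-\theta)/2$. The matrix of such an edge has determinant $\theta$.

The bounds transfer to every $r>2$. Add $r-2$ states that never change, and make the root uniform. The determinants stay the same. Data from this model can be simulated from Neyman data with the same pattern, by replacing each site, with probability $(r-2)/r$, by a constant site in a random added state.

### 7.1 Almost every pair needs logarithmic overlap

**Theorem 4** *Suppose that $\Delta\le\Delta'^2$. There is a constant $c>0$ such that, for large $n$, every sufficient pattern has the following property. After at most $3\sqrt n$ taxa are removed, each remaining taxon has overlap less than $c\log n$ with at most one other remaining taxon.*

**Proof.** Put $\theta=\Delta'$, $\beta=((1-\theta)/2)^3$ and $c=1/(8\log(1/\beta))$. Call a triple $(x;y,y')$ of distinct taxa *poor* if $\lambda_{xy}$ and $\lambda_{xy'}$ are both less than $c\log n$. Take a maximal family of disjoint poor triples. If it has fewer than $\sqrt n$ members, remove their taxa, and the conclusion follows.

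Otherwise choose $\lceil\sqrt n\rceil$ of the triples. Build a tree in which each of them forms an edi-subtree, and fix the rest of the tree. For each triple, independently and by a fair coin, pair $x$ in a cherry with $y$ or with $y'$. The edge from the root $z$ of the triple to its unpaired leaf has parameter $\theta^2$. All other edges have parameter $\theta$.

Reveal the sequences at all roots $z$ and at all vertices outside the triples' subtrees. These do not depend on the coins. Given them, the data of different triples are independent.

Given the state at $z$, the law of $x$ alone is the same for both outcomes of the coin. So is the joint law of $y$ and $y'$. The coin therefore affects only the sites showing $x$ together with $y$ or $y'$, and there are fewer than $2c\log n$ of these.

At each such site, every observation of the triple has conditional probability at least $\beta$ under both outcomes. The two laws thus have total variation distance at most $1-\beta^{2c\log n}=1-n^{-1/4}$. Any method finds all the coins with probability at most $(1-\frac12n^{-1/4})^{\sqrt n}$. This tends to zero, contradicting sufficiency. □

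These models have uniform state probabilities and edge lengths on a grid. Hence the order $\log n$ in Theorem 3 cannot in general be lowered when $\Delta>1/\sqrt2$.

### 7.2 The exponent

**Theorem 5** *If $\Delta<1/\sqrt2$, then every sufficient pattern satisfies*
$$\binom n2^{-1}\sum_{x<y}\lambda_{xy}=\Omega(n^\alpha).$$

**Proof.** Let $H=\lfloor\log_2(n/4)\rfloor$. Divide the taxa among four rooted binary trees $A_1,\dots,A_4$, all of whose leaves have depth at least $H$. Join their roots by a quartet tree, as $A_1A_2|A_3A_4$ or as $A_1A_3|A_2A_4$. Give every edge the parameter $\Delta$.

Fix a site $s$. Let $\mu_i$ be the conditional mean of the root state of $A_i$, given the leaves in $A_i\cap O_s$. We claim that
$$\mathbb E\mu_i^2\le|A_i\cap O_s|\,\Delta^{2H}. \tag{13}$$
This is the subadditivity of information of Evans, Kenyon, Peres and Schulman [5], and we recall the argument.

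Passing up an edge multiplies the conditional mean by $\Delta$. Suppose that the two branches at a vertex give conditional means $\mu'$ and $\mu''$. Their observations have density $1+\mu'\mu''$ with respect to the product of their marginals. Together they give the mean $(\mu'+\mu'')/(1+\mu'\mu'')$. Under the product law, $\mu'$ and $\mu''$ are independent and symmetric. For their absolute values $a,b<1$,
$$\frac12\left[\frac{(a+b)^2}{1+ab}+\frac{(a-b)^2}{1-ab}\right]=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2.$$
So second moments are subadditive over branches, and (13) follows by induction.

Let $Q$ be the product of the laws of the observations in the four subtrees. With respect to $Q$, the site has density
$$\sum_{I\subseteq[4]}c_I\prod_{i\in I}\mu_i ,$$
where $c_I\in[0,1]$ is the expected product of the root states indexed by $I$. The two trees have the same $c_I$ for $|I|\le1$, and the products are orthogonal under $Q$. Both densities are bounded below by a positive constant, because the joint law of the four roots dominates a constant multiple of the uniform law.

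The $\chi^2$ divergence between the two laws of the site, and hence their Kullback–Leibler divergence, is therefore
$$O\Big(\sum_{i<j}\mathbb E\mu_i^2\,\mathbb E\mu_j^2\Big)=O\Big(\Delta^{4H}\binom{|O_s|}2\Big).$$
Summing over the sites gives $O(\Delta^{4H}\sum_{x<y}\lambda_{xy})$. By Pinsker's inequality, this must be bounded away from zero for a sufficient pattern. Since $n^2\Delta^{4H}=\Theta(n^{-\alpha})$, the theorem follows. □

For complete alignments, the exponent $\alpha$ is twice that of the lower bound in [7].

## 8 Consequences for incomplete data

**Random gaps.** Suppose that each entry is present independently with probability $p$, which may tend to zero with $n$. By the Chernoff bound, Theorem 2(ii) applies with probability $1-o(1)$ once $kp^2\ge C'V^2\log^2n$, for a large constant $C'$. Conversely, the expected mean overlap is $kp^2$. By Markov's inequality, the pattern is insufficient with probability $1-o(1)$ if $kp^2=o(\log n)$ and $\Delta\le\Delta'^2$, or if $kp^2=o(n^\alpha)$ and $\Delta<1/\sqrt2$. In these cases random gaps cost a factor $p^{-2}$, up to logarithms.

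**Decisiveness.** Steel and Sanderson [13] characterized the patterns for which the topologies induced on the sets $O_s$ determine every tree. Such patterns must show many quartets of taxa together. Theorem 2 applies even when $|O_s|=2$ for all $s$. The difference comes from our assumption that all sites share their edge matrices, which lets pairwise distances be combined. The corresponding question for exactly known distances is studied by Dress, Huber and Steel [2].

**Symmetric models.** Our bounds are sharp for the class (1), but particular models may allow more. In the $r$-state symmetric model, an edge keeps the state with probability $\theta_e\in[\theta,\theta']\subset(0,1)$, and otherwise draws it uniformly. For even $r$, including $r=4$ and $r=20$, merging the states into two equal classes gives the Neyman model with the same $\theta_e$. Theorem 2 then applies with $\theta$ in place of $\Delta$.

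For arbitrary gaps, this threshold cannot be improved. Suppose that $\theta<1/\sqrt2$ and that every site shows two taxa. Take the two trees of Theorem 5, with all $\theta_e=\theta$. The law of a site differs between them only if its taxa lie in different subtrees $A_i$. In that case its probabilities are bounded below and differ by $O(\theta^{2H})$, so its divergence is $O(\theta^{4H})$. A mean overlap of $\Omega(n^{4\log_2(1/\theta)-2})$ is again necessary.

By contrast, $O(\log n)$ *complete* sites suffice for balanced trees when $\theta>1/2$ and $r$ is large [9]. For such models the placement of the gaps does matter: it can turn a logarithmic requirement into a polynomial one.

## 9 Summary and future research

Under the general Markov model with the bounds (1), an overlap of $V^2$ times two logarithms suffices to build all trees, wherever the gaps are. No pattern achieves a smaller exponent of $n$, even in its mean overlap. Three questions remain.

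1. The bounds differ by logarithmic factors. In particular, we have not shown that overlap $O(\log n)$ suffices for $\Delta>1/\sqrt2$ without the assumptions of Theorem 3.
2. For $\Delta<1/\sqrt2$, the upper bound concerns the least overlap and the lower bound concerns the mean. Patterns with very uneven overlaps need a finer criterion.
3. Genes with different coverage often evolve at different rates. It would be useful to know how much of this variation can be allowed before pairs of taxa cease to be enough.
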